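\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\trans}{^{\mathsf T}}

\title{Contact Juggling Without Integration:\\ Local Closed-Form Solutions and Flatness}
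\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robotic contact juggling, a rigid object rolls on a hand whose six accelerations are the controls. We ask whether the trajectories can be written down rather than integrated. For nondegenerate point contact with spin allowed, the answer is locally yes, for any smooth shapes and any inertia. Near each instant at which three explicit, generically nonzero quantities do not vanish, every trajectory is obtained from six free functions using differentiation, two scalar root solves, and the geodesics of the two surfaces. Four of the functions depend on time and two on a path parameter. If the object is a ball centered at its center of mass, or touches the hand on a planar face, all six can be functions of time. The 20-state system is then differentially flat near those instants, on every hand. No other object has a flat output of the form we use. For soft contact, where spin is forbidden, no general formula exists, however many path parameters are introduced in succession. Friction limits remain as inequalities on the free functions.
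\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{contact} juggler decides what the ball should do, and the hand moves so as to bring this about. Models of robotic contact juggling run in the opposite direction. Woodruff and Lynch~\cite{WL} derived equations that take the acceleration of a smooth hand and return the motion of a smooth object rolling on it. They plan motions by discretizing these equations and imposing them as constraints in a nonconvex optimization.

This paper asks whether the equations can instead be \emph{solved}. Is there a list of freely chosen functions from which every motion of the object and the hand follows, with no integration in time? There are reasons to expect that there is not. The system is underactuated and nonholonomic, and two of its closest relatives, the ball and beam and the kinematic plate--ball system, are standard examples of systems that are not differentially flat~\cite{FLMR95,CGK}. We show that, for a hand with six degrees of freedom, the local answer near generic motions is decided by the contact model. It is yes if the contact can spin and no if it cannot.

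\subsection{Background}
We use the two contact models of~\cite{WL}. In \emph{rolling}, the contact does not slip and transmits only a force. In \emph{pure rolling}, it also transmits a torque about the normal, which prevents relative spin. The two systems have 20 and 19 states, respectively, and each has six controls.

A system is \emph{differentially flat} if its trajectories correspond, through finitely many derivatives in each direction, to arbitrary functions of time. We also need a wider notion, in which some of the free functions depend on another parameter that is tied to time by one scalar equation. We call each such parameter, and time itself, a \emph{clock}.

\subsection{Paper Outline}
Sections~\ref{sec:related} and~\ref{sec:notation} review earlier work and fix definitions. Section~\ref{sec:kin} solves the no-slip constraint by matching geodesics on the two bodies. Section~\ref{sec:dyn} reduces the Newton--Euler equations to one scalar equation and defines the \emph{regular} instants at which our formulas apply. Section~\ref{sec:plan} combines these steps, Section~\ref{sec:control} gives consequences for control, and Section~\ref{sec:pure} treats pure rolling. The longer proofs are in the appendices.

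\subsection{Statement of Contributions}
All results assume smooth bodies, nondegenerate contact, and a hand with six controlled degrees of freedom.

\subsubsection{Arbitrary Shapes}
Near every regular instant, the rolling dynamics have a general closed-form solution with two clocks (Theorem~\ref{thm:two}). The attitude of the object is among the free functions. Regularity is an open and dense condition.

\subsubsection{Balls and Planar Faces}
For a centered ball with any inertia tensor, or for a planar face, the system is flat near every regular instant, whatever the shape of the hand (Theorem~\ref{thm:flat}). A converse shows that only these objects have a flat output of the same form. We do not decide whether other objects have flat outputs of other forms.

\subsubsection{Feedback Control}
The linearization about any rolling trajectory with a regular instant is controllable (Corollary~\ref{cor:lin}). For rolling with spin, this proves the generic controllability stated without proof in~\cite{WL}.

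\subsubsection{Pure Rolling}
Pure rolling has no general closed-form solution, with any number of successively determined clocks (Theorem~\ref{thm:pure}).

\section{Related Work}\label{sec:related}
\subsection{Kinematic Rolling}
The contact equations for smooth bodies are given by Montana~\cite{Montana}. Pure rolling defines a rank-two distribution on a five-dimensional space, with growth vector $(2,3,5)$ where the Gaussian curvatures differ~\cite{BH,AS}. It is therefore not flat~\cite{Cartan,MR94}; see also the survey~\cite{CGK}. With spin allowed, the kinematic model is driftless with three inputs and five states, and Martin and Rouchon proved that all such controllable systems are flat~\cite{MR95}. Kiss, L\'evine, and Lantos applied flat and Liouvillian parameterizations to fingers that grasp an object through rolling contacts, including contacts that pivot~\cite{KLL}.

\subsection{Dynamic Rolling}
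Lippiello et al.\ studied which shapes make planar nonprehensile rolling input--state linearizable~\cite{Lippiello}. Serra et al.\ planned the full pose of a ball on a tilting plate by time-scaling a kinematic path~\cite{Serra}. Woodruff and Lynch treat general shapes by collocation and stabilize the result with a linear quadratic regulator~\cite{WL}.

\subsection{Solutions Without Integration}
Solving underdetermined differential equations by free functions is the problem of Monge. Hilbert~\cite{Hilbert} and Cartan~\cite{Cartan} found the first obstructions. Flatness and its time-rescaled variant, orbital flatness, are developed in~\cite{FLMR95,FLMR99}. Two-input systems with four states are analyzed in~\cite{Pomet,AP}. Welde et al.\ construct flat outputs from symmetry for free-flying robots~\cite{Welde}.

\subsection{Relationship to Previous Work}
The contrast between spinning and nonspinning contact is thus known for the \emph{kinematics}, and we do not claim kinematic flatness as new. It does not settle the dynamic problem, because an ungrasped object must also obey six Newton--Euler equations with only three components of contact force. To our knowledge, neither flatness nor a general solution was known for the spatial dynamics, even for a ball on a plate.

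We borrow several tools. Lemma~\ref{lem:kin} is a version of the classical construction of involutes. Lemma~\ref{lem:dyn} uses the canonical form of a time-varying linear system~\cite{Silverman}. The converse in Theorem~\ref{thm:flat} is in the spirit of Pomet's analysis of state-dependent flat outputs~\cite{Pomet}. The one-clock case of Theorem~\ref{thm:pure} is the Hilbert--Cartan obstruction, and the new part is its extension to several clocks.

\section{Notation}\label{sec:notation}
\subsection{The Model}
The object surface $S$ and the hand surface $H$ are $C^\infty$ surfaces, each described in its own body frame, with outward unit normals $\n_o$ and $\n_h$. The object frame has its origin at the center of mass. Table~\ref{tab:notation} lists the main symbols.

\begin{table}
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
Symbol & Description\\ \hline\hline
$\R,\ \rr$ & Attitude and center of mass of the object\\
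$\Omega$ & Body angular velocity of the object\\
$m,\ \J,\ \mathbf g$ & Mass, inertia tensor (positive definite), gravity\\
$\rho\in S,\ \eta\in H$ & Contact point in the object and hand frames\\
$\A$ & Attitude of the object relative to the hand\\
$\f$ & Contact force in the object frame\\
$\tau$ & $\J\dot\Omega+\Omega\times\J\Omega$, a function of $\R,\dot\R,\ddot\R$\\
$\w$ & $\R\rho$, the moment arm in the space frame\\
$\omega_z$ & Relative spin about $\n_o$
\end{tabular}
\end{table}

A contact configuration is a triple $\q=(\rho,\eta,\A)$ with $\A\in SO(3)$ and $\A\n_o=-\n_h$. These triples form a five-dimensional manifold $Q$. The pose of the hand is
\begin{equation}\label{eq:hand}
\R_h=\R\A\trans,\qquad \rr_h=\rr+\R\rho-\R_h\eta .
\end{equation}
Throughout, the contact is \emph{nondegenerate}. This means that the relative curvature form is invertible, as in~\cite{WL}, and that $\rho\cdot\n_o\ne0$. The second condition holds everywhere on a convex solid.

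For tangent vectors we write $\mathbf v^\perp=\n_o\times\mathbf v$ on $S$ and $\mathbf v^\perp=-\n_h\times\mathbf v$ on $H$, so that $\A$ commutes with $\perp$. If $\e(t)$ is any unit tangent to $S$ at $\rho(t)$, the relative spin is
\begin{equation}\label{eq:spin}
\omega_z=\tfrac{d}{dt}(\A\e)\cdot\A\e^\perp-\dot\e\cdot\e^\perp .
\end{equation}

A \emph{rolling trajectory} is a smooth curve $(\R,\rr,\q)(t)$ such that, for some $\f(t)$,
\begin{gather}
\dot\eta=\A\dot\rho,\label{eq:noslip}\\
m\ddot\rr=m\mathbf g+\R\f,\qquad \tau=\rho\times\f.\label{eq:NE}
\end{gather}
For a \emph{pure-rolling trajectory} we also require $\omega_z=0$, and we allow any multiple of $\n_o$ to be added to $\rho\times\f$. These curves are the motions of the control systems of~\cite{WL} under smooth inputs. The state and the input are found by differentiating Eq.~\eqref{eq:hand}.

As in~\cite{WL}, friction is imposed by a separate inequality. A rolling trajectory is \emph{strictly feasible} for a friction coefficient $\mu>0$ if $|\f\times\n_o|<-\mu\,\f\cdot\n_o$.

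\subsection{Closed-Form Solutions}
For a function $\uu(s)$, write $[\uu]=(s,\uu,\uu',\dots,\uu^{(k)})$ for its $k$-jet. Functions with values in a manifold are read in a chart.

\begin{definition}\label{def:closed}
A \emph{closed-form family with $N$ clocks} has vector-valued free functions $\uu_1(s_1),\dots,\uu_N(s_N)$, with $s_1=t$, and is given by
\begin{align}
&F_i([\uu_1],\dots,[\uu_i])=0,\qquad i=2,\dots,N,\label{eq:clocks}\\
&(\R,\rr,\q)=\Phi([\uu_1],\dots,[\uu_N]).\label{eq:Phi}
\end{align}
The scalar functions $F_i$ and the map $\Phi$ are smooth on an open set of jets, and $k$ exceeds the order of every derivative they involve. We require the following.
\begin{enumerate}
\item The total derivative of $F_i$ with respect to $s_i$ is nonzero, so Eq.~\eqref{eq:clocks} determines $s_2(t),\dots,s_N(t)$ in turn.
\item Each $\dot s_i$ is nonzero.
\item Eq.~\eqref{eq:Phi} is a trajectory for all free functions with jets in the open set.
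\end{enumerate}
The family is \emph{general} at an instant $t_0$ of a given trajectory if it produces, near $t_0$, every trajectory whose jet of some finite order at $t_0$ is close enough to the given one.
\end{definition}

The system is \emph{flat} near $t_0$ if there is a general family with one clock and no explicit dependence on $t$, whose free functions are smooth functions of a finite jet of the trajectory they produce. The free functions are then a \emph{flat output}.

A second clock does add something. The unit-speed planar curve, $|\dot{\mathbf p}|=1$, is not flat, but where its curvature is nonzero it has the classical solution
\begin{gather*}
\mathbf p=u''(s)(\cos s,\sin s)+u'(s)(\sin s,-\cos s),\\
t=u''(s)+u(s).
\end{gather*}

We treat the exponential maps of $S$ and $H$ as known functions. They depend only on the shapes, and they are elementary for planes, spheres, and circular cylinders.

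\section{Rolling Kinematics}\label{sec:kin}
In this section we replace Eq.~\eqref{eq:noslip} by two equations that contain no derivative of the contact point. Since Eq.~\eqref{eq:noslip} is invariant under reparameterization, we use an arbitrary parameter $s$ and denote $d/ds$ by a prime.

Let $\ell\mapsto\X(s,\ell)$ be a smooth family of unit-speed geodesics of $S$. Consider a curve $\q(s)$ with $\rho(s)=\X(s,\ell(s))$ and $\ell(s)$ small. Define
\begin{equation}\label{eq:y}
\y=\exp_\eta(-\ell\,\A\X_\ell)\in H .
\end{equation}
This is the point of the hand that $\X(s,0)$ would touch if the object were rolled back along the geodesic without spin. There is a unique unit tangent $\nu(s)$ at $\y(s)$ for which the geodesic $\Y(s,\ell)=\exp_{\y(s)}(\ell\nu(s))$ satisfies
\begin{equation}\label{eq:q}
\rho=\X,\quad \eta=\Y,\quad \A\X_\ell=\Y_\ell\qquad\text{at }\ell=\ell(s).
\end{equation}
Conversely, any curve $(\y,\nu,\ell)(s)$ defines $\q(s)$ by Eq.~\eqref{eq:q}. Write
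\[
\X_s=b\,\X_\ell+j\,\X_\ell^\perp,\qquad
\Y_s=\hat b\,\Y_\ell+\hat\jmath\,\Y_\ell^\perp .
\]
The coefficient $\hat\jmath$ is a smooth function of $(\ell,\y,\nu,\y',\nu')$.

\begin{lemma}\label{lem:kin}
The coefficient $b$ does not depend on $\ell$. The curve $\q(s)$ satisfies $\eta'=\A\rho'$ if and only if
\begin{align}
\y'\cdot\nu&=b(s),\label{eq:along}\\
\hat\jmath(s,\ell)&=j(s,\ell)\quad\text{at }\ell=\ell(s).\label{eq:across}
\end{align}
Its spin per unit $s$ equals $\partial(\hat\jmath-j)/\partial\ell$ at $\ell=\ell(s)$.
\end{lemma}

\begin{proof}
Along a geodesic, the $\ell$-derivatives of $\X_\ell$ and $\X_\ell^\perp$ are normal to $S$. Hence
\[
b_\ell=\X_{s\ell}\cdot\X_\ell=\tfrac12\partial_s|\X_\ell|^2=0,\qquad
j_\ell=\X_{s\ell}\cdot\X_\ell^\perp .
\]
The same holds for $\Y$, and evaluating at $\ell=0$ gives $\hat b=\y'\cdot\nu$. The equivalence follows by comparing
\[
\rho'=(b+\ell')\X_\ell+j\X_\ell^\perp,\qquad
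\eta'=(\hat b+\ell')\Y_\ell+\hat\jmath\,\Y_\ell^\perp .
\]
For $\e=\X_\ell(s,\ell(s))$ we have $\e'\cdot\e^\perp=j_\ell$ and $(\A\e)'\cdot\A\e^\perp=\hat\jmath_\ell$. Eq.~\eqref{eq:spin} gives the last claim.
\end{proof}

Given $\y(s)$, we will solve Eq.~\eqref{eq:along} for $\nu$ and then Eq.~\eqref{eq:across} for $\ell$. The root $\ell$ is simple exactly when the spin is nonzero.

\section{Rolling Dynamics}\label{sec:dyn}
\subsection{Solving for the Translation}
Suppose $\R(t)$ and $\rho(t)$ are given. A force with $\tau=\rho\times\f$ exists if and only if
\begin{equation}\label{eq:couple}
\tau\cdot\rho=0 .
\end{equation}
In that case $\f=\tau\times\rho/|\rho|^2+m\lambda\rho$ with $\lambda$ arbitrary, and Newton's equation becomes
\begin{equation}\label{eq:ltv}
\ddot\rr=\mathbf k+\lambda\w,\qquad
\mathbf k=\mathbf g+\frac{\R(\tau\times\rho)}{m|\rho|^2}.
\end{equation}
This is a linear time-varying system with the single input $\lambda$. Define vectors in $\mathbb R^6$ by $\hh_0=(\mathbf 0,\w)$ and $\hh_i=(-i\,\w^{(i-1)},\w^{(i)})$, and let
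\begin{equation}
\Delta=\det[\hh_0\ \cdots\ \hh_5].
\end{equation}
Since $(t\w)^{(i)}=t\w^{(i)}+i\w^{(i-1)}$, row operations show that $\pm\Delta$ is the Wronskian of the six components of $(\w,t\w)$. Where $\Delta\neq0$, expand
\[
\hh_6=\sum_{i=0}^5 d_i\hh_i,\qquad (\mathbf 0,\mathbf k)=\sum_{i=0}^5 k_i\hh_i .
\]

\begin{lemma}\label{lem:dyn}
Suppose Eq.~\eqref{eq:couple} holds and $\Delta\ne0$. The solutions $(\rr,\f)$ of Eq.~\eqref{eq:NE} correspond one-to-one to scalar functions $z(t)$, through
\begin{equation}\label{eq:rec}
\begin{gathered}
c_5=z,\qquad c_{i-1}=k_i-d_iz-\dot c_i\quad(i=5,\dots,1),\\
(\rr,\dot\rr)=\sum_{i=0}^5c_i\hh_i,\qquad \lambda=\dot c_0+d_0z-k_0 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L(\rr,\mathbf v)=(\dot\rr-\mathbf v,\dot{\mathbf v})$. Eq.~\eqref{eq:ltv}, together with $\mathbf v=\dot\rr$, reads $\mathcal L(\rr,\mathbf v)=(\mathbf 0,\mathbf k)+\lambda\hh_0$. Direct computation gives $\mathcal L(c\,\hh_i)=\dot c\,\hh_i+c\,\hh_{i+1}$. Write $(\rr,\mathbf v)=\sum c_i\hh_i$. The coefficients of $\hh_1,\dots,\hh_5$ give $\dot c_i+c_{i-1}+d_ic_5=k_i$, and the coefficient of $\hh_0$ gives $\lambda$.
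\end{proof}

Thus Eq.~\eqref{eq:couple} is all that remains of the dynamics. It says that the contact point lies on the section of $S$ by the plane through the center of mass perpendicular to $\tau$.

\subsection{Regular Instants}
\begin{definition}
An instant of a rolling trajectory is \emph{regular} if
\begin{equation}\label{eq:regular}
\omega_z\ne0,\qquad \tau\cdot\dot\rho\ne0,\qquad \Delta\ne0 .
\end{equation}
\end{definition}

The middle condition says that the contact point crosses the current plane section transversally.

\begin{proposition}\label{prop:generic}
Fix an object, a hand, a compact time interval, and an instant $t_0$ in it. The rolling trajectories for which $t_0$ is regular are open and dense among all rolling trajectories, in the $C^\infty$ topology.
\end{proposition}

The proof is in Appendix~\ref{app:generic}. Strict feasibility is also an open condition, so a strictly feasible trajectory can be approximated by strictly feasible ones that are regular at $t_0$.

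\subsection{Example: Isolating a Ball}
In the trick called an isolation, the center of the ball stays fixed while the hand moves under it. Take a centered ball of radius $a$ with $\J=J_0\mathbf I$, and let $\mathbf g=-g\mathbf z$. Choose $\sigma>0$ and $0<\gamma<\arctan\mu$, and set
\begin{gather*}
\rr=\mathbf 0,\qquad \R=\operatorname{Rot}(\mathbf z,\sigma t)\operatorname{Rot}(\mathbf x,-\beta t),\\
\w=a(\sin\gamma\,\e_r-\cos\gamma\,\mathbf z),\qquad
\beta=\frac{amg\sin\gamma}{J_0\sigma},
\end{gather*}
where $\e_r=(\cos\sigma t,\sin\sigma t,0)$ and $\e_\phi=\mathbf z\times\e_r$. The spatial angular velocity is $\sigma\mathbf z-\beta\e_r$, so $\R\tau=-J_0\beta\sigma\e_\phi=\w\times mg\mathbf z$. Hence Eq.~\eqref{eq:NE} holds with $\R\f=mg\mathbf z$. This force makes the angle $\gamma$ with the inward normal.

The point $\rho=\R\trans\w$ traces a circle of geodesic curvature $\tan\gamma/a$, with $\R\dot\rho=a\beta\cos\gamma\,\e_\phi$. Thus $\tau\cdot\dot\rho\ne0$. On a flat hand, let $\eta$ trace at the same speed a circle of any radius other than $a\cot\gamma$. Then Eq.~\eqref{eq:noslip} determines $\A$, and Eq.~\eqref{eq:spin} gives $\omega_z\ne0$. Finally, the components of $(\w,t\w)$ are a fundamental system for $D^2(D^2+\sigma^2)^2$, where $D=d/dt$, so $\Delta\ne0$.

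For every $\mu>0$, this motion is therefore regular and strictly feasible at all times.

\section{Closed-Form Motion Planning}\label{sec:plan}
\subsection{Arbitrary Shapes}
The attitude and the contact path interact only through Eq.~\eqref{eq:couple}. The no-slip constraint leaves the \emph{timing} of the contact path free, and we use that timing to satisfy Eq.~\eqref{eq:couple}.

Let $t_0$ be a regular instant of a reference trajectory. Choose a unit-speed curve $\cc(s)$ on $S$ with $\cc(0)=\rho(t_0)$ and $\cc'(0)$ along $\dot\rho(t_0)$, and put $\X(s,\ell)=\exp_{\cc(s)}(-\ell\,\cc'(s)^\perp)$. Then $(s,\ell)$ is an orthogonal chart of $S$ near $\rho(t_0)$, with $b=0$ and $j(s,0)=1$.

\medskip
\noindent\textbf{Given:} an attitude history $\R(t)\in SO(3)$, a scalar function $z(t)$, and a curve $\y(s)\in H$,

\noindent\textbf{find} a trajectory as follows.
\begin{enumerate}
\item Set $\nu=-(\y')^\perp/|\y'|$, solve the scalar Eq.~\eqref{eq:across} for $\ell(s)$, and obtain $\q(s)$ from Eq.~\eqref{eq:q}.
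\item Solve the scalar equation $\tau(t)\cdot\rho(s)=0$ for $s(t)$.
\item Obtain $\rr(t)$ and $\f(t)$ from Eq.~\eqref{eq:rec}.
\item Obtain the motion of the hand from Eq.~\eqref{eq:hand}.
\end{enumerate}
In Steps 1 and 2 we take the root near its reference value.

\begin{theorem}\label{thm:two}
For any smooth object and hand in nondegenerate contact, and any regular instant $t_0$ of a rolling trajectory, Steps 1--4 define a closed-form family with two clocks that is general at $t_0$. The six free functions are determined by the trajectory and depend smoothly on it.
\end{theorem}

\begin{proof}
First take the reference trajectory, or any trajectory with a nearby jet. Its contact point has coordinates $(s(t),\ell(t))$ with $\dot s\ne0$, so its contact path can be parameterized by $s$. Define $\y(s)$ by Eq.~\eqref{eq:y}, and define $z$ as the coefficient $c_5$ in Lemma~\ref{lem:dyn}.

By Lemma~\ref{lem:kin}, $\y'\cdot\nu=0$ and Eq.~\eqref{eq:across} holds. On the reference trajectory at $t_0$ we have $\ell=0$, so
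\[
\y'\cdot\nu^\perp=\hat\jmath(0,0)=j(0,0)=1 .
\]
By continuity, $\nu=-(\y')^\perp/|\y'|$ for all the trajectories under consideration. They also satisfy Eqs.~\eqref{eq:couple} and~\eqref{eq:rec}, so they satisfy the equations of all four steps.

Next we check that these equations have a unique nearby solution. With $\nu$ as in Step 1, $\hat\jmath-j$ is a smooth function of $(\ell,s,\y,\y',\y'')$. Its $\ell$-derivative at the reference is $\omega_z/\dot s\ne0$. By the implicit function theorem, $\ell$ and $\q$ are smooth functions of $(s,\y,\y',\y'')$.

The equation of Step 2 therefore has the form $F_2([\R],[\y])=0$. Its total $s$-derivative at the reference is $\tau\cdot\dot\rho/\dot s\ne0$, so it determines $s(t)$. Implicit differentiation expresses each time derivative of $s$, and hence of $\w$ and $\mathbf k$, as a smooth function of finite jets of $\R$ and $\y$. The inequalities $\dot s\ne0$ and $\Delta\ne0$ persist near the reference, so Step 3 is a smooth function of finite jets as well.

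Finally, take arbitrary free functions with jets near the reference ones. The resulting curve satisfies Eq.~\eqref{eq:noslip} by Lemma~\ref{lem:kin} and Eq.~\eqref{eq:NE} by Lemma~\ref{lem:dyn}. Applying Eq.~\eqref{eq:y} and $z=c_5$ to it returns the functions we started from.
\end{proof}

\subsection{Balls and Planar Faces}
The second clock can be removed when the plane sections in Eq.~\eqref{eq:couple} are themselves geodesics. They can then serve as the family $\X$.

\begin{theorem}\label{thm:flat}
Let $t_0$ be a regular instant of a rolling trajectory, for any smooth object and hand in nondegenerate contact. The following are equivalent.
\begin{enumerate}
\item[(a)] Near $\rho(t_0)$, the surface $S$ is part of a sphere centered at the center of mass, or part of a plane.
\item[(b)] Near $t_0$, the system has a flat output $(\R,\y,z)$ in which the two components of $\y$ are functions of $\q$ and a finite jet of $\R$, and the scalar $z$ is any function of a finite jet of the trajectory.
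\end{enumerate}
In particular, the system is flat near $t_0$ whenever (a) holds, for every inertia tensor and every hand.
\end{theorem}

\begin{proof}
Assume (a). Since $\tau\cdot\dot\rho\ne0$, the plane perpendicular to $\tau(t_0)$ meets $S$ transversally at $\rho(t_0)$. For nearby $\tau$, the section therefore has a unit-speed parameterization $\cc(\tau,\ell)$, smooth in both arguments, with $\cc(\tau(t_0),0)=\rho(t_0)$. It is an arc of a great circle or of a line, and hence a geodesic.

Apply Lemma~\ref{lem:kin} with $s=t$ and $\X(t,\ell)=\cc(\tau(t),\ell)$. Eq.~\eqref{eq:couple} now says exactly that $\rho=\X(t,\ell)$ for some $\ell$. The point $\y$ of Eq.~\eqref{eq:y} is a function of $(\q,\tau)$. Let $z$ be as in Lemma~\ref{lem:dyn}.

At $t_0$ we have $\ell=0$, so $\dot\y\cdot\nu^\perp=j=\dot\rho\cdot\X_\ell^\perp$. This is nonzero, because $\tau\cdot\X_\ell=0$ and $\tau\cdot\dot\rho\ne0$. Eq.~\eqref{eq:along} is therefore locally equivalent to
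\begin{equation}\label{eq:nu}
\nu=\frac{b\,\dot\y-\varepsilon\sqrt{|\dot\y|^2-b^2}\;\dot\y^\perp}{|\dot\y|^2},
\end{equation}
where $\varepsilon$ is the sign of $\dot\y\cdot\nu^\perp$ at $t_0$ and the radicand is positive. Since $\omega_z\ne0$, Eq.~\eqref{eq:across} then determines $\ell$, and hence $\q$, as a smooth function of $(\y,\dot\y,\ddot\y,\tau,\dot\tau,\ddot\tau)$. Lemma~\ref{lem:dyn} gives $\rr$.

Each step is an equivalence. Arbitrary nearby functions $(\R,\y,z)$ thus produce a trajectory with those outputs, and every nearby trajectory arises in this way. This proves (b). The converse is proved in Appendix~\ref{app:converse}.
\end{proof}

\subsection{Example: Ball on a Plate}
Let the ball be centered, with radius $a$. Complete $\e_3=\tau/|\tau|$ to a right-handed orthonormal frame $(\e_1,\e_2,\e_3)$ that depends smoothly on $\tau$. With $\varphi=\ell/a$,
\[
\rho=a(\e_1\cos\varphi+\e_2\sin\varphi),\qquad \eta=\y+a\varphi\,\nu .
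\]
Here $\X_\ell^\perp=\e_3$, $b=a\,\dot\e_1\cdot\e_2$, and $j=-\dot\e_3\cdot\rho$. The vector $\nu$ is given by Eq.~\eqref{eq:nu}, and Eq.~\eqref{eq:across} becomes
\begin{equation}
(\dot\nu\cdot\nu^\perp)\,\varphi+\dot\e_3\cdot(\e_1\cos\varphi+\e_2\sin\varphi)
=-\frac{\dot\y\cdot\nu^\perp}{a}.
\end{equation}
After a shift of $\varphi$, this has the form of Kepler's equation. Solving it is the only nonelementary step in the flat parameterization of all 20 states.

\subsection{Example: Any Object on a Spherical Fingertip}
If the hand is a sphere, its attitude does not affect the other variables and may be of no interest. The second clock is then unnecessary for every object.

\begin{corollary}
Let the hand be a sphere, and omit its attitude from the state. For any smooth object in nondegenerate contact, the remaining 17-state rolling system is flat near every regular instant.
\end{corollary}

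\begin{proof}
Let $v$ be a function on $S$ with nonzero derivative along the section through $\rho(t_0)$. We claim that $(\R,v(\rho),z,\omega_z)$ is a flat output. The value of $v$ and Eq.~\eqref{eq:couple} determine $\rho$, and Lemma~\ref{lem:dyn} gives $\rr$. The center of a hand of radius $a_h$ is $\rr+\R(\rho+a_h\n_o)$. The no-slip condition is then a nonsingular linear equation for the tangential part of the hand's spatial angular velocity, and $\omega_z$ fixes the normal part. No further equations remain.
\end{proof}

\section{Feedback Control}\label{sec:control}
A flat system is locally linearizable by endogenous dynamic feedback~\cite{FLMR99}. By Theorem~\ref{thm:flat}, a centered ball on any hand therefore admits exact linearization of the full state near each regular instant. For general objects, Theorem~\ref{thm:two} supplies the controllability on which the regulator of~\cite{WL} relies.

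\begin{corollary}\label{cor:lin}
Suppose a rolling trajectory on $[0,t_f]$ has a regular instant. Then its linearization, in the minimal 20-dimensional state, is controllable on $[0,t_f]$.
\end{corollary}

\begin{proof}
By openness we may take the regular instant $t_0$ in the interior. Let $I$ be a short interval about $t_0$. For small $\mathbf p\in\mathbb R^{20}$, let $\xi_{\mathbf p}$ be the trajectory with the reference input whose state at $t_0$ is displaced by $\mathbf p$ in a chart. Let $\uu_{\mathbf p}$ denote its free functions in Theorem~\ref{thm:two}.

Choose a smooth $\chi(t)$ that equals $0$ near the left end of $I$ and $1$ near the right end, and form $\uu_{\mathbf 0}+\chi(\uu_{\mathbf p}-\uu_{\mathbf 0})$. For the component $\y$, regard $\chi$ as a function of $s$ through the reference clock. For small $\mathbf p$, Steps 1--4 give a trajectory that equals $\xi_{\mathbf 0}$ near the left end and $\xi_{\mathbf p}$ near the right end. It is smooth in $\mathbf p$ and equals the reference at $\mathbf p=\mathbf 0$.

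The state of $\xi_{\mathbf p}$ at the right end is a local diffeomorphism in $\mathbf p$. Differentiating at $\mathbf p=\mathbf 0$ thus steers the linearization from zero to any state within $I$. Controllability on $[0,t_f]$ follows.
\end{proof}

The proof also gives an explicit maneuver onto any nearby trajectory $\xi_{\mathbf p}$. If the reference is strictly feasible, so is the maneuver for small $\mathbf p$.

\section{Pure Rolling}\label{sec:pure}
The formulas above become singular when the spin vanishes. For pure rolling, no other formulas can replace them.

\begin{theorem}\label{thm:pure}
Consider any closed-form family of pure-rolling trajectories, in the sense of Definition~\ref{def:closed}, with any number of clocks, free functions, and derivatives. Let $M$ be the manifold of jets satisfying Eq.~\eqref{eq:clocks}, and let $\phi:M\to Q$ give the contact configuration.
\begin{enumerate}
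\item[(a)] The rank of $\phi$ is at most one wherever the Gaussian curvatures of the two bodies differ at the contact.
\item[(b)] The image of $\phi$ has measure zero in $Q$. In particular, the family is not general at any instant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pure}. It isolates a property of jet spaces that the pure-rolling constraint lacks, and shows that this property survives the addition of a clock.

\section{Conclusions and Future Work}
Near a generic instant, contact juggling with spin has a general closed-form solution for all smooth shapes in nondegenerate contact, and it is flat for centered balls and planar faces. Without spin it has no such solution. Three questions remain.

\subsection{Flatness of Other Objects}
Theorem~\ref{thm:flat} excludes only flat outputs of the stated form. We do not know whether an ellipsoid on a plate, for example, has a flat output of another form.

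\subsection{Singular Motions}
Rest states, planar motions, and motions of a centered ball on a plate that stays horizontal are not regular. At rest under gravity a singularity is unavoidable. There $\w$ and $\R\f$ are parallel to $\mathbf g$, so
\[
\tfrac{d}{dt}(\mathbf g\cdot\R\J\Omega)=\det[\w\ \ \R\f\ \ \mathbf g]
\]
vanishes to second order, and the linearization is not controllable. A rest-to-rest planner must cross such singularities and join local formulas.

\subsection{Implementation}
Planning in terms of the free functions removes the dynamic equality constraints, but friction, actuator, and collision limits remain. The formulas also use derivatives of high order. We have not tested their numerical conditioning.

\appendices
\section{Density of Regular Instants}\label{app:generic}
We prove Proposition~\ref{prop:generic}. Openness is clear. A trajectory is specified by freely choosing the functions $\rho(t)$, $\omega_z(t)$, and $\f(t)$ and the remaining initial values at $t_0$, and it depends continuously on these data. A small perturbation makes $\omega_z$ and $\tau\cdot\dot\rho=\det[\rho\ \f\ \dot\rho]$ nonzero at $t_0$.

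Now fix $\q(\cdot)$ and $\R(t_0)$, and take $t_0=0$. Then $\Delta(0)$ is a polynomial in the values of $\Omega,\f,\dot\f,\ddot\f,\f^{(3)}$ at $0$. It suffices to show that this polynomial is not identically zero. We have $\dot\w=\R(\Omega\times\rho+\dot\rho)$ and
\[
\w^{(i+2)}=\R\big((\J^{-1}(\rho\times\f^{(i)}))\times\rho\big)+\cdots,
\]
where the omitted terms involve only $\Omega$ and lower derivatives of $\f$.

The map $\mathbf v\mapsto(\J^{-1}\mathbf v)\times\rho$ is invertible on the plane perpendicular to $\rho$. Indeed, a vector in its kernel has $\J^{-1}\mathbf v$ parallel to $\rho$, so $\mathbf v\cdot\J^{-1}\mathbf v=0$ and $\mathbf v=\mathbf 0$. The components of $\dot\w(0),\dots,\w^{(5)}(0)$ perpendicular to $\w(0)$ can therefore be assigned one after another.

Choose space axes with the first axis along $\w(0)$. We can then arrange that $(w_2/w_1,w_3/w_1)$ agrees with $(t^2,t^4)$ through order five. Multiplying six functions by $w_1$ multiplies their Wronskian by $w_1^6$. Hence $\Delta(0)$ is $\pm w_1(0)^6$ times the Wronskian of $1,t,\dots,t^5$, which is nonzero.\hfill$\square$

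\section{The Converse in Theorem~\ref{thm:flat}}\label{app:converse}
Assume (b). We show that the plane sections are geodesics and then identify the surface.

\subsection{Freezing the Attitude}
Take any trajectory whose jet at $t_0$ is close enough to the given one to be regular and in the domain of the flat output. Hold its attitude history $\R(t)$ fixed. Differentiating Eq.~\eqref{eq:couple} gives $\dot\tau\cdot\rho=-\tau\cdot\dot\rho\ne0$. So Eq.~\eqref{eq:couple} is locally equivalent to $t=\theta(\rho)$, where $d\theta\ne0$ and the level curves of $\theta$ are the sections.

Evaluating the jet of $\R$ at time $\theta(\rho)$ makes $\y$ a function on $Q$ near $\q(t_0)$. Let $\pi=(\theta,\y):Q\to\mathbb R^3$. Adding constants to the output $\y$ and varying $t$ gives a smooth right inverse of $\pi$. Hence $\pi$ is a submersion near $\q(t_0)$.

Let $\D$ be the rank-three distribution on $Q$ defined by Eq.~\eqref{eq:noslip}. By a \emph{path} we mean a curve tangent to $\D$, parameterized by $t=\theta$, whose jet of a fixed high order is close to that of $\q(t)$. By Lemma~\ref{lem:dyn}, the paths are exactly the contact paths of nearby trajectories with attitude $\R$. They pass through every point near $\q(t_0)$, with an open set of velocities in $\D\cap\{d\theta=1\}$.

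For a path $\q_0$, let $\Gamma=\pi\circ\q_0$, and let $W$ be the three-dimensional preimage of this curve under $\pi$. A \emph{lift} is a path with the same projection $\Gamma$. Flatness has the following consequence.

\smallskip
\noindent$(*)$ \emph{Near a point of $\q_0$, the lifts cannot be exactly the integral curves of a smooth line field on a submanifold of $W$ of dimension two or three.}
\smallskip

Suppose they were. On a short interval there would be lifts $\q_1\ne\q_0$ arbitrarily close to $\q_0$. Complete the two to nearby trajectories, whose flat outputs then differ only in $z$. Interpolating $z$ with a cutoff function gives a lift that starts on $\q_0$ and ends on $\q_1$. This contradicts the uniqueness of integral curves.

\subsection{Structure Equations}
For a unit tangent $\e(\q)$ to $S$ at $\rho$, define one-forms on $Q$ by
\begin{align*}
\alpha_1&=\A\e\cdot d\eta,& \vartheta_1&=\e\cdot d\rho-\alpha_1,\\
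\alpha_2&=\A\e^\perp\cdot d\eta,& \vartheta_2&=\e^\perp\cdot d\rho-\alpha_2,\\
\kappa&=d\e\cdot\e^\perp,& \zeta&=d(\A\e)\cdot\A\e^\perp-\kappa .
\end{align*}
The forms $\vartheta_1,\vartheta_2,\alpha_1,\alpha_2,\zeta$ are a coframe, and $\D$ is the common kernel of $\vartheta_1$ and $\vartheta_2$. Differentiation gives
\begin{equation}\label{eq:structure}
\begin{aligned}
d\vartheta_1&=\kappa\wedge\vartheta_2-\zeta\wedge\alpha_2,\\
d\vartheta_2&=-\kappa\wedge\vartheta_1+\zeta\wedge\alpha_1 .
\end{aligned}
\end{equation}
On an integral surface of $\D$, both $\zeta\wedge\alpha_1$ and $\zeta\wedge\alpha_2$ vanish, so $\alpha_1\wedge\alpha_2$ does not. Such a surface therefore projects to $S$ by a local diffeomorphism.

\subsection{The Sections Are Geodesics}
If $\D\cap\ker d\pi$ were zero at some point, then for a path through that point $\D\cap TW$ would be a line field on $W$, contrary to $(*)$. If it were two-dimensional on an open set, the fibers of $\pi$ would be integral surfaces of $\D$ on which $\theta(\rho)$ is constant. This is impossible by the previous paragraph. So on a dense open set, $\D\cap\ker d\pi$ is a line field, spanned locally by a vector field $V$.

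On that set $d\pi(\D)$ is a plane in $\mathbb R^3$. Let $\mathbf m(\q)$ be a smooth nonzero normal to it, and put $\vartheta=\mathbf m\cdot d\pi$. This is a nonzero one-form annihilating $\D$.

For a path through a point of the set, all lifts lie in the zero set of the function $G=\mathbf m(\q)\cdot\dot\Gamma(\theta(\rho))$ on $W$. Suppose $VG\ne0$ at that point. Then $\{G=0\}$ is a surface transverse to $V$ in $W$. Along it, $\D\cap TW$ is a plane containing $V$, so it cuts out a line field on the surface. The integral curves of this line field are the lifts, contrary to $(*)$.

Therefore $(V\mathbf m)\cdot\dot\Gamma=0$ for every path through the point. The vectors $\dot\Gamma$ span $d\pi(\D)$, so $V\mathbf m$ is parallel to $\mathbf m$. It follows that $\iota_Vd\vartheta=(V\mathbf m)\cdot d\pi$ is a multiple of $\vartheta$.

This property survives rescaling $\vartheta$, so we may choose $\e$ with $\vartheta=\vartheta_1$. By Eq.~\eqref{eq:structure},
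\[
\iota_Vd\vartheta_1=\kappa(V)\vartheta_2-\zeta(V)\alpha_2+\alpha_2(V)\zeta .
\]
Hence $\kappa(V)=\zeta(V)=\alpha_2(V)=0$, and so $\alpha_1(V)\ne0$. Along an integral curve of $V$, the point $\rho$ thus moves in the direction $\e$, and $\e$ is parallel. The point $\rho$ traces a geodesic, and $\theta$ is constant along it. By density and continuity, the section through $\rho(t_0)$ has zero geodesic curvature there.

\subsection{The Shape of the Object}
As the frozen trajectory varies, $(\rho,\tau)(t_0)$ fills a neighborhood of its reference value in $\{\rho\in S,\ \tau\cdot\rho=0\}$. The section has tangent direction $\tau\times\n_o$. Its curvature vector is perpendicular to $\tau$ and, by what we have shown, parallel to $\n_o$. With $\mathrm{II}$ the second fundamental form of $S$, this gives
\[
(\tau\cdot\n_o)\ \mathrm{II}(\tau\times\n_o,\tau\times\n_o)=0 .
\]
For fixed $\rho$, one of these two polynomial factors vanishes for all $\tau$ perpendicular to $\rho$. In the first case, $\n_o$ is parallel to $\rho$. In the second case $\mathrm{II}=0$, because $\rho\cdot\n_o\ne0$ makes $\tau\times\n_o$ range over the whole tangent plane.

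Consider the open set where $\mathrm{II}\ne0$, within a small connected neighborhood of the reference contact point. On it, $\n_o$ is parallel to $\rho$, so $|\rho|$ is locally constant and the principal curvatures have magnitude $1/|\rho|$. By continuity the set is also closed. It is therefore the whole neighborhood, giving a centered sphere, or it is empty, giving a plane.\hfill$\square$

\section{The Obstruction for Pure Rolling}\label{app:pure}
\subsection{Tame Flags}
A \emph{flag} on a manifold $M$ is a chain of constant-rank distributions $\E^0\subset\E^1\subset\cdots$ with $\E^{i+1}=\E^i+[\E^i,\E^i]$ and $\E^i=TM$ for large $i$. For sections $X,Y,Z$ of $\E^i$, the expressions
\begin{align*}
B(Y,Z)&=[Y,Z]\bmod\E^i,\\
T(X,Y,Z)&=[X,[Y,Z]]\bmod\E^{i+1}
\end{align*}
are tensors. Call the flag \emph{tame} if the following holds for every $i$ and at every point: whenever linear maps $P:\E^i\to\mathbb R^2$ and $C:TM/\E^{i+1}\to\mathbb R^2$ satisfy
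\begin{equation}\label{eq:tame}
C\,T(X,Y,Z)=\det(PY,PZ)\,PX
\end{equation}
for all $X,Y,Z$, the rank of $P$ is at most one.

\begin{lemma}\label{lem:jets}
The contact distribution on the space of $k$-jets of functions $\uu(s)$ generates a tame flag.
\end{lemma}

\begin{proof}
Here $\E^i$ is spanned by the truncated total derivative and the coordinate fields $\partial/\partial\uu^{(l)}$ with $l\ge k-i$. The bracket of any two of these fields is zero or, up to sign, a coordinate field. Hence $T(X,\cdot,\cdot)=0$ for $X$ in the hyperplane $\E^i\cap\ker ds$. If $P$ had rank two, Eq.~\eqref{eq:tame} would force it to vanish on this hyperplane, a contradiction.
\end{proof}

\subsection{Adding a Clock}
\begin{lemma}\label{lem:clock}
Let $\E_1^i$ and $\E_2^i$ be tame flags on $M_1$ and $M_2$. Let $M=\{F=0\}\subset M_1\times M_2$, where $dF$ is nonzero on both $\E_1^0$ and $\E_2^0$. Then $\E^i=(\E_1^i\oplus\E_2^i)\cap TM$ is a tame flag on $M$.
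\end{lemma}

\begin{proof}
Fix $i$. For $a=1,2$, let $\U_a=\E_a^i\cap\ker dF$. This is a hyperplane in $\E_a^i$ and is contained in $\E^i$. The projection $\E^i\to\E_1^i$ is onto with kernel $\U_2$, and likewise with the indices exchanged. By a dimension count,
\[
TM/\E^i=TM_1/\E_1^i\oplus TM_2/\E_2^i ,
\]
and the same holds for $i+1$. Extending sections of $\E^i$ to sections of $\E_1^i\oplus\E_2^i$ shows that $B$ and $T$ are the restrictions of $(B_1,B_2)$ and $(T_1,T_2)$.

For $U\in\U_1$ we have $B(U,Z)=(B_1(U,Z_1),0)$. Since $B_1$ is skew and $\U_1$ is a hyperplane, these values span $\E_1^{i+1}/\E_1^i$. The same holds for the second factor, so the $\E^i$ form a flag.

Suppose Eq.~\eqref{eq:tame} holds with $P$ of rank two. For $U_1\in\U_1$ and $U_2\in\U_2$ we have $T(U_1,U_2,Z)=0$, so
\[
\det(PU_2,PZ)\,PU_1=0\quad\text{for all }Z .
\]
Thus $P$ vanishes on $\U_1$ or on $\U_2$, and by symmetry we may assume the latter. Then $PX=P_1X_1$ for a map $P_1$ of rank two on $\E_1^i$.

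Let $C_1$ and $C_2$ be the restrictions of $C$ to the two summands. Taking $Y=U_2$ in Eq.~\eqref{eq:tame} gives $C_2T_2(X_2,U_2,Z_2)=0$ for all $X_2,Z_2\in\E_2^i$. Since $T_2$ is skew in its last two arguments and $\U_2$ is a hyperplane, $C_2T_2=0$. So $(P_1,C_1)$ satisfies Eq.~\eqref{eq:tame} on $M_1$, which contradicts tameness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pure}}
Locally, $M$ is built from the jet space of $\uu_1$ by adjoining one jet space and one equation $F_i=0$ at a time. Requirement 1 of Definition~\ref{def:closed} makes $dF_i$ nonzero on the new contact distribution. Requirement 2 then makes it nonzero on the distribution already built. By Lemmas~\ref{lem:jets} and~\ref{lem:clock}, $M$ carries a tame flag.

Every vector of $\E^0$ with $dt=1$ has all $ds_i\ne0$. It is therefore the velocity of a curve $t\mapsto([\uu_1],\dots,[\uu_N])$ in $M$, for a suitable choice of the derivatives of order $k+1$. Such vectors span $\E^0$. Hence $\phi_*\E^0\subset\PP$, where $\PP$ is the rank-two pure-rolling distribution on $Q$.

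We use two standard facts~\cite{BH},~\cite[Ch.~24]{AS}. Where the Gaussian curvatures differ, a local frame $Z_1,Z_2$ of $\PP$, together with $Z_3=[Z_1,Z_2]$, $[Z_1,Z_3]$, and $[Z_2,Z_3]$, forms a basis of $TQ$. On an open set where they agree, $\PP$ is involutive.

First work where the curvatures differ, and let $\PP^1=\PP+[\PP,\PP]$. In the bases just given of $\PP$ and $TQ/\PP^1$, the triple bracket of $\PP$ is $T_Q(X,Y,Z)=\det(Y,Z)X$.

Suppose $\phi_*\E^i\subset\PP$. For a one-form $\alpha$ annihilating $\PP$ and sections $Y,Z$ of $\E^i$,
\begin{equation}\label{eq:natural}
\alpha(\phi_*[Y,Z])=-d\alpha(\phi_*Y,\phi_*Z).
\end{equation}
So $\phi_*$ carries $B$ to the corresponding tensor of $\PP$, and $\phi_*\E^{i+1}\subset\PP^1$. If $\alpha$ annihilates $\PP^1$, then in the same way
\[
\alpha(\phi_*[X,[Y,Z]])=-d\alpha(\phi_*X,\phi_*[Y,Z]),
\]
and $d\alpha$ vanishes on $\PP\times\PP$. So $\phi_*$ also carries $T$ to $T_Q$. This is Eq.~\eqref{eq:tame}, with $P$ and $C$ induced by $\phi_*$.

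By tameness, $\phi_*$ has rank at most one on $\E^i$ at every point. The right side of Eq.~\eqref{eq:natural} then vanishes, so $\phi_*\E^{i+1}\subset\PP$. Induction up to $\E^i=TM$ proves (a).

For (b), suppose $\phi$ has rank five on some open set. By (a), the curvatures agree on the image of that set, which is open, so $\PP$ is involutive there. Eq.~\eqref{eq:natural} and induction give $\phi_*TM\subset\PP$, a contradiction. Every point of $M$ is therefore critical, and the image of $\phi$ has measure zero by Sard's theorem. A general family would reach an open set of contact configurations, so none exists.\hfill$\square$

\end{document}
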